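# The Price of Reparameterization in Model-based Causal Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

What does an optimistic algorithm lose when it replaces its plausible causal models by their pointwise confidence bands? Model-based causal Bayesian optimization (MCBO) makes this replacement through a reparameterization, in order to use gradient methods. We show that the step costs both computation and regret. For linear kernels, approximating the original acquisition function at one action is NP-complete, while approximating the reparameterized one is NEXP-complete. This holds with two parents per node and logarithmic depth. For Matérn kernels, we determine the worst-case regret exponent of MCBO at every depth. Each layer costs one factor of the confidence radius. Under its prescribed confidence schedule, MCBO can therefore have linear regret on a two-node graph where the original acquisition function has sublinear regret.

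## 1 Introduction

Causal Bayesian optimization seeks the best intervention on a system whose graph is known and whose mechanisms are not (Aglietti et al., 2020). The MCBO algorithm of Sussex et al. (2023) fits a Gaussian process (GP) to each mechanism and acts optimistically.

Its acquisition function is derived in two steps. The first maximizes the expected reward over mechanisms that have small kernel norm and lie inside the confidence bands. The second writes each mechanism as $\mu_i+\beta\sigma_i\eta_i$ and maximizes over functions $\eta_i$ with values in $[-1,1]$. Under noise, these functions are implemented as neural networks.

The second step is presented as a rewriting, but it drops the norm constraint. We ask what this changes, and find two effects.

First, each $\eta_i$ becomes an arbitrary decision rule that sees only the parents of its node. The nodes then form a team whose members hold different information, and such a team can run a multi-prover proof system. Second, the edge of a band can have slope of order $\beta$ even where the true mechanism is flat. Each node can then amplify the optimism of its parents.

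**Contributions**

- We prove that the reparameterization raises the complexity of evaluating the acquisition function from NP-complete to NEXP-complete. The hard posteriors arise from observational data on a linear model.
- We show that neural networks of polynomial size cannot always approximate its value, unless NEXP ⊆ P/poly.
- We prove matching upper and lower bounds on the regret exponent of MCBO. The power of $\beta_T$ that grows with depth belongs to the algorithm itself, and it disappears when the norm constraint is kept.

## 2 Background and Problem Statement

**Structural causal models** A structural causal model (SCM) has scalar nodes $X_0,\dots,X_m=Y$ on a known directed acyclic graph. They satisfy
$$X_i=f_i(S_i)+\omega_i,\qquad S_i=(Z_i,a_i).\tag{1}$$
Here $Z_i$ lists the parents of node $i$ and $a_i$ is its action. Either may be empty, and $a=0$ means no intervention. We write $K$ for the largest number of parents and $N$ for the largest number of edges on a path to $Y$.

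The noises $\omega_i$ are independent and centered, with known laws. *Rademacher noise* of scale $\rho$ is uniform on $\{-\rho,\rho\}$. Each unknown $f_i$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k_i$.

**Performance metric** In round $t$ the agent chooses $a_t$ from a compact set $\mathcal A$ and observes all nodes. With $Q(a)=\mathbb E[Y\mid a]$, its regret is
$$R_T=\sum_{t\le T}\Big(\max_{a\in\mathcal A}Q(a)-Q(a_t)\Big).$$

**Problem statement** We compare the acquisition function before and after reparameterization, in the cost of evaluating it and in the regret of maximizing it.

### 2.1 Related Work

The reparameterization is due to Curi et al. (2020). It also appears in adversarial and graph-agnostic versions of MCBO (Sussex et al., 2024; Mukherjee et al., 2024). The bounds of Curi et al. and Sussex et al. (2023) raise $\beta_T$ to a power that grows with depth.

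Other analyses avoid this power by assuming Gaussian noise (Kakade et al., 2020; Sukhija et al., 2025) or by using Lipschitz model classes (Yan et al., 2024). Li and Scarlett (2024) use Lipschitz envelopes to remove the dependence on the slope of $\sigma$ in noise-free cascades. Our upper bound for the original acquisition function rests on the same idea. None of these results decides whether MCBO itself suffers the loss.

The closest lower bound is that of Wang and Zhang (2026). They show that a polynomially growing confidence radius makes GP-UCB suboptimal for a single function. Like them, we bound posterior variances from below with bump functions, which go back to Scarlett et al. (2017). We know of no earlier lower bound in which the loss compounds across layers.

Optimism can be NP-hard already in linear bandits (Dani et al., 2008). Decentralized control is NEXP-complete, even approximately (Bernstein et al., 2002; Rabinovich et al., 2003). Those reductions are free to design the dynamics and the observations. Ours has only linear mechanisms and their posterior bands. Moreover, a node can pass information through its own value, as in Witsenhausen (1968), so it cannot be trusted to hide its input.

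We therefore use games in which each player sees a fixed subset of the coins. Lee and Jiang (2021) prove that such games are NEXP-complete, by a reduction with an exponentially small gap. We need an inverse-polynomial gap, and obtain it with the algebraic methods of Babai et al. (1991), Lund et al. (1992) and Feige et al. (1996).

## 3 Algorithms

**Statistical model** Let $\mu_{i,t}$ and $\sigma_{i,t}$ be the posterior mean and standard deviation of $f_i$ after $t$ samples, computed with noise parameter $\rho_i>0$. They are defined on the whole Euclidean input space, because a simulated state may leave the range of the true system. The *band* at input $s$ is the interval $\mu_{i,t-1}(s)\pm\beta_t\sigma_{i,t-1}(s)$. The model is *calibrated* if every $f_i$ lies in its band everywhere.

**Acquisition functions** Let $\mathcal M_t$ consist of the tuples $\tilde f$ that lie in the bands and satisfy $\|\tilde f_i\|_{k_i}\le B$. Define
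$$U_t^{\rm ex}(a)=\sup_{\tilde f\in\mathcal M_t}\mathbb E[Y\mid\tilde f,a],\tag{2}$$
$$U_t^{\rm rep}(a)=\sup_{\eta}\ \mathbb E\big[Y\mid\tilde f_i=\mu_{i,t-1}+\beta_t\sigma_{i,t-1}\eta_i,\ a\big].\tag{3}$$
Each $\eta_i$ ranges over measurable functions of the input of node $i$, with values in $[-1,1]$. These are Eqs. (10) and (12) of Sussex et al. (2023), and $U_t^{\rm ex}\le U_t^{\rm rep}$.

The *exact rule* maximizes (2), and MCBO maximizes (3). Either may select any action whose value is within $1/t$ of the supremum.

## 4 Theoretical Analysis

**Computation** A *linear instance* uses the kernels $k_i(s,s')=\langle s,s'\rangle$ and $B=2$. It specifies a graph together with rational noise scales $\rho_i>0$, data, radius $\beta>0$ and action $a$. We require the posterior means to have norm at most 1.

The *evaluation problem* for $U$ takes an instance, a rational threshold $\tau$, and an integer $1/\epsilon$ in unary. It asks us to distinguish $U(a)\ge\tau+\epsilon$ from $U(a)\le\tau-\epsilon$.

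**Theorem 1.**

*(a) The evaluation problem for $U^{\rm ex}$ is NP-complete, under either Rademacher or Gaussian noise.*

*(b) Under Rademacher noise, the evaluation problem for $U^{\rm rep}$ is NEXP-complete. It is hard already for $K=2$ and $N=O(\log m)$.*

*(c) Under Gaussian noise, it is NEXP-hard already for $N=4$.*

*In (b) and (c), it is also NEXP-hard to select the better of two actions whose acquisition values differ by an inverse polynomial. The hard instances use observational data from a linear SCM for which the model is calibrated.*

The nondeterministic time hierarchy theorem gives NP ≠ NEXP, so the separation is unconditional. Part (b) lies in the regime of bounded in-degree and logarithmic depth, where Sussex et al. (2023) obtain regret polynomial in $m$.

The data need not be adversarial. Lemma 4 shows that independent observational samples give the same gap with probability $1-O(m^{-2})$.

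**Corollary 1.** *Suppose that every linear instance with Rademacher noise admits ReLU networks $\eta_i$, clipped to $[-1,1]$, that come within $\epsilon$ of $U^{\rm rep}(a)$ and have bit length polynomial in the instance size and $1/\epsilon$. Then* NEXP = MA, *and hence* NEXP ⊆ P/poly.

**Regret** Fix integers $m\ge N\ge1$ and $D\ge1$, and a failure probability $\delta$. We consider SCMs with at most $m+1$ nodes and depth at most $N$.

**Assumption 1** (Regularity). All kernels are Matérn with fixed lengthscale and smoothness $\nu>1$. Every input has dimension at most $D$. Noises lie in $[-1,1]$, action coordinates lie in $[-2,2]$, and the GPs use a fixed $\rho_i=\rho>0$.

**Assumption 2** (Schedule). The radii $\beta_t\ge1$ are deterministic, and $\beta_t=t^{b+o(1)}$ with $0<b<1/2$.

**Assumption 3** (Calibration). For each such SCM, the model is calibrated in all rounds with probability at least $1-\delta$.

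Put $\theta=\nu/(2\nu+D)$. The maximum information gain satisfies $\gamma_T\le T^{1-2\theta+o(1)}$. The schedule $\beta_t\approx\sqrt{\gamma_t}$ prescribed by Sussex et al. (2023) meets Assumptions 2 and 3 with $b=1/2-\theta$.

**Theorem 2.** *Under Assumptions 1–3, let $B$ be a sufficiently large constant and set*
$$\alpha=\min\{1,\ 1-\theta+(N+1)b\}.$$
*Each of the following holds with probability at least $1-2\delta$.*

*(a) On any SCM in the class, the exact rule has $R_T\le T^{1-\theta+b+o(1)}$. MCBO has $R_T\le T^{\alpha+o(1)}$.*

*(b) For each large $T$, there is a chain with Rademacher noise on which MCBO has $R_T\ge T^{\alpha-o(1)}$.*

*(c) If $(N+1)b>\theta$, there is one fixed chain on which MCBO has $R_T/T\to1$.*

*(d) For $\nu=5/2$, $D=4$ and $b=1/2-\theta$, conclusion (c) also holds on two nodes with noise uniform on $[-1,1]$.*

Part (a) follows known arguments, and the lower bounds are the new content. Together they identify the worst-case regret of MCBO, up to $T^{o(1)}$, as $\min\{T,\beta_T^{N+1}T^{1-\theta}\}$.

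Theorem 1 of Sussex et al. (2023) displays $\beta_T^N$, whereas its proof gives $\beta_T^{N+1}$ when depth is counted in edges. Part (b) shows that the additional factor is necessary. All proofs are in the appendix.

## 5 Examples

Under the prescribed schedule, Theorem 2 gives a threshold in depth. MCBO has sublinear regret when $(N+1)D<2\nu$, and it can have linear regret when $(N+1)D>2\nu$. The exact rule is sublinear at every depth as soon as $D<2\nu$.

For the Matérn-5/2 kernel we obtain the following fixed instances, with factors $T^{o(1)}$ omitted.

| Action dimension $D$ | Depth $N$ | Noise | Exact rule, at most | MCBO |
|---|---|---|---|---|
| 1 | 5 | Rademacher | $T^{2/3}$ | linear |
| 2 | 2 | Rademacher | $T^{11/14}$ | linear |
| 3 | 1 | Rademacher | $T^{7/8}$ | linear |
| 4 | 1 | uniform | $T^{17/18}$ | linear |

In each case, doing nothing has expected reward 1 and every intervention has expected reward 0. MCBO nevertheless intervenes in all but a vanishing fraction of rounds.

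## 6 Conclusion

The norm constraint limits both the information that an optimistic mechanism can carry and its slope. Dropping it makes the acquisition function NEXP-complete, and it costs a factor of $\beta_T$ in regret per layer.

Theorem 1 concerns the acquisition oracle at inverse-polynomial accuracy. It does not say that attaining low regret is NEXP-hard, and hardness within a constant factor remains open. Theorem 2 concerns bounded noise and polynomially growing radii. It does not cover the constant radii that are often tuned in practice.

## A Appendix

### A.1 Background on GPs

We drop the node index. Let $\varphi$ be the feature map of the kernel, and let $(s_j,x_j)_{j\le t}$ be the data. Set
$$V=I+\rho^{-2}\sum_j\varphi(s_j)\otimes\varphi(s_j),\qquad \hat w=\rho^{-2}V^{-1}\sum_jx_j\varphi(s_j).$$
Then $\mu_t(s)=\langle\hat w,\varphi(s)\rangle$ and $\sigma_t(s)=\|\varphi(s)\|_{V^{-1}}$. By Cauchy–Schwarz, every $g$ in the RKHS satisfies
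$$g(s)^2\le\sigma_t(s)^2\Big(\|g\|_k^2+\rho^{-2}\sum_jg(s_j)^2\Big).\tag{4}$$

For Matérn kernels we use three standard facts. Here $\gamma_T(\mathcal S)$ is the maximum information gain from $T$ inputs in $\mathcal S$.

- **(G1)** The RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$. A fixed smooth bump of height 1, rescaled to radius $u\le1$, has norm $O(u^{-\nu})$. For $\nu>1$, the map $\varphi$ is $L$-Lipschitz for some $L$. Hence $\sigma_t$ is $L$-Lipschitz, and each $g$ in the RKHS is $L\|g\|_k$-Lipschitz.
- **(G2)** For inputs in $\mathcal S$, we have $\sum_{t\le T}\sigma_{t-1}(s_t)^2=O(\gamma_T(\mathcal S))$ (Srinivas et al., 2010). For finite $\mathcal S$, $\gamma_T(\mathcal S)=O(\log T)$. For bounded $\mathcal S\subset\mathbb R^d$, $\gamma_T(\mathcal S)\le T^{d/(2\nu+d)+o(1)}$ (Vakili et al., 2021; see also Janz et al., 2026).
- **(G3)** Suppose the inputs are chosen adaptively in $\mathcal S$. With probability $1-\delta'$, for all $t$ and all $s\in\mathbb R^d$,
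$$|f(s)-\mu_t(s)|\le C\big(B+\sqrt{\gamma_t(\mathcal S)+\log(1/\delta')}\big)\sigma_t(s)$$
(Abbasi-Yadkori, 2012).

### A.2 Proof of Theorem 1

Lemmas 1 and 2 construct a hard game in which players see subsets of the coins. Lemma 3 writes its payoff as a sum of absolute values. Lemma 4 realizes that sum as an acquisition value.

#### A.2.1 A game with partial views

Lemma 1 is a version of the multilinearity test of Babai et al. (1991) and Feige et al. (1996). We include a proof for completeness. The distance between two functions is the fraction of points at which they differ.

**Lemma 1.** *Let $\mathbb F$ be a finite field and $P:\mathbb F^p\to\mathbb F$. Let $\epsilon_j$ be the distance from $P$ to the functions that are affine in coordinate $j$, and put $e(P)=\sum_j(\epsilon_j+1/|\mathbb F|)$. Then $P$ is within distance $32p^3e(P)$ of a multilinear polynomial.*

*Proof.* Suppose a multilinear $P^*$ agrees with $P$ on a fraction $z$ of the points. Consider an axis-parallel line on which $P$ is at distance $\epsilon$ from an affine function. That function either equals $P^*$ on the line or meets it at most once. In both cases the indicator of $\{P=P^*\}$ has variance at most $\epsilon+1/|\mathbb F|$ on the line. The Efron–Stein inequality gives
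$$z(1-z)\le e(P).\tag{5}$$

Put $\chi=1/(2p)$ and $\zeta_d=\frac12\chi^3(1-\chi)^d$. We show by induction on $d\le p$ that a function $P$ of $d$ variables is within $e(P)/\zeta_d$ of multilinear. The case $d=0$ is trivial, and we may assume $e(P)<\zeta_d$.

For each $t$, let $G(\cdot,t)$ be a multilinear function nearest to $P(\cdot,t)$. Let $H$ be a function nearest to $P$ among those affine in $t$. By induction, $P=G=H$ fails on a fraction at most $e(P)/\zeta_{d-1}<1-\chi$.

Draw $x,t_1,t_2,t_3$ independently and uniformly. By Jensen's inequality, $P=G=H$ holds at all three points $(x,t_j)$ with probability at least $\chi^3$. The event $t_1=t_2$ has probability $1/|\mathbb F|\le e(P)<\chi^3/2$.

For $t_1\ne t_2$, let $P^*$ interpolate $G(\cdot,t_1)$ and $G(\cdot,t_2)$ affinely in $t$. It is multilinear. When the three agreements hold, $P^*(x,\cdot)=H(x,\cdot)$, so $P^*(x,t_3)=P(x,t_3)$. Thus some $P^*$ has $z\ge\chi^3/2\ge\zeta_d$, and (5) gives $1-z\le e(P)/\zeta_d$. Finally, $\zeta_p\ge1/(32p^3)$. ∎

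A *game* has $r$ independent fair coins, a set of players and a Boolean circuit. Player $v$ outputs one bit as a function of the coins in its *view* $J_v$. The circuit reads all coins and outputs. The *value* is the largest achievable acceptance probability.

**Lemma 2.** *For each language $\mathcal L\in$ NEXP, a polynomial-time algorithm maps $x$ to a game and a number $\kappa\ge1/\mathrm{poly}(|x|)$. The value is 1 if $x\in\mathcal L$ and at most $1-\kappa$ otherwise.*

*Proof.* By Babai et al. (1991), $\mathcal L$ has a randomized polynomial-time verifier with oracle access to a table $\pi:\{0,1\}^p\to\{0,1\}$, where $p=\mathrm{poly}(|x|)$. If $x\in\mathcal L$, some table is always accepted. Otherwise, every table is accepted with probability at most $1/2$.

Let $\kappa=1/(640p^4)$, and take a field of characteristic two with $1/\kappa\le|\mathbb F|<2/\kappa$. The coins encode the verifier's randomness $\varrho$ and a uniform $y\in\mathbb F^p$. The following messages are supplied, with one player for each bit.

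| Message | View |
|---|---|
| a field element $P(y)$ | $y$ |
| an affine function $H_j$, for each $j\le p$ | $y$ without $y_j$ |
| a claimed answer $v_h$ to the verifier's $h$th query | $\varrho$ |
| an affine function $\ell_{h,j}$, for each $h$ and $j\le p$ | $\varrho,y_1,\dots,y_{j-1}$ |

The circuit runs the verifier on the claimed answers and checks that it accepts. Let $q^h$ be the queries in this run. The circuit also checks, for all applicable $h$ and $j$, that
$$H_j(y_j)=P(y),\quad \ell_{h,1}(q^h_1)=v_h,\quad \ell_{h,j+1}(q^h_{j+1})=\ell_{h,j}(y_j),\quad \ell_{h,p}(y_p)=P(y).$$

If $x\in\mathcal L$, let $P$ be the multilinear extension of a valid table. Let $H_j$ be its restriction to the appropriate line, let $v_h=P(q^h)$, and set $\ell_{h,j}(t)=P(y_{<j},t,q^h_{>j})$. All checks pass.

Now let $x\notin\mathcal L$, and suppose some strategy is rejected with probability less than $\kappa$. Then $e(P)\le2p\kappa$, so Lemma 1 gives a multilinear $P^*$ within distance $1/10$ of $P$.

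For at least half of all $\varrho$, the verifier rejects the table $\pi(q)=\mathbf 1[P^*(q)=1]$. Fix such a $\varrho$. If the verifier accepts the claimed answers, then $v_h\ne P^*(q^h)$ for some $h$. To pass, $\ell_{h,1}$ must then differ from $P^*(\cdot,q^h_{>1})$.

Two distinct affine functions agree at the unseen point $y_j$ with probability at most $1/|\mathbb F|$. So, except with probability $p/|\mathbb F|$, passing the checks carries the discrepancy through all $p$ steps and forces $P(y)\ne P^*(y)$. The conditional acceptance probability is therefore at most $1/10+p/|\mathbb F|\le1/5$. The overall rejection probability is at least $2/5$, a contradiction. ∎

#### A.2.2 A payoff made of absolute values

Now let the coins $\xi_1,\dots,\xi_r$ be independent, and either all standard Gaussian or all uniform on $\{\pm1\}$. Consider a payoff
$$F(\xi,g)=\Lambda\sum_e\lambda_e|L_e(\xi,g)|,\qquad \lambda_e>0,\quad\sum_e\lambda_e=1.\tag{6}$$
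Each $L_e$ has the form $(\pm z\pm z')/2$, where $z,z'$ are two distinct coins or player outputs. Let $\mathrm{OPT}$ be the supremum of $\mathbb EF$ over strategies $g_v(\xi_{J_v})\in[-1,1]$. Write $F_0=r(1+\mathbb E|\xi_1|)$.

**Lemma 3.** *The game of Lemma 2 can be converted in polynomial time into a payoff (6), with $\Lambda=2r+3\lambda/2$ and inverse polynomials $0<\Gamma\le\lambda\le1$, such that*
$$x\in\mathcal L\ \Rightarrow\ \mathrm{OPT}\ge F_0+\lambda,\qquad x\notin\mathcal L\ \Rightarrow\ \mathrm{OPT}\le F_0+\lambda-\Gamma.$$

*Proof.* Encode true as $+1$ and false as $-1$. Add a player $g_0$ with empty view. Add players $g_1,\dots,g_r$, where $g_j$ sees only coin $j$, and feed their outputs to the circuit in place of the coins.

Convert the circuit into a 3-CNF formula with three distinct variables per clause. Its auxiliary variables are new players who see all coins. Replace each clause $l_1\vee l_2\vee l_3$ by the triples $(l_1,l_2,w)$ and $(-w,l_3,-g_0)$, where $w$ is another auxiliary player.

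Call a triple satisfied if its entries are not all equal. When $g_0=1$, the auxiliary players can satisfy all $W$ triples exactly when the circuit accepts. For outputs in $\{\pm1\}$, the fraction of satisfied triples is
$$\mathrm{sat}(g)=\frac1{4W}\sum_{(l,l',l'')}\big(|l-l'|+|l'-l''|+|l''-l|\big).$$
Define
$$F=\sum_{j=1}^r|\xi_j+g_j|+\lambda\,\mathrm{sat}(g),\qquad \lambda=\frac{\kappa}{2rW},\qquad\Gamma=\frac{\lambda\kappa}{2W}.$$
If $x\in\mathcal L$, take $g_0=1$, $g_j=\operatorname{sign}\xi_j$ for $1\le j\le r$, and the winning strategy. This attains $F_0+\lambda$.

Let $x\notin\mathcal L$ and take any strategy. We modify it in three steps.

1. Replace $g_v$ by $\operatorname{sign}(g_v-\tau_v)$, with independent thresholds $\tau_v$ uniform on $[-1,1]$. Since $F$ is convex in $g$, some fixed choice of thresholds does not decrease $\mathbb EF$.
2. Replace $g_j$ by $\operatorname{sign}\xi_j$ for $1\le j\le r$. Each changed output gains $2\min\{1,|\xi_j|\}$, while the term $\lambda\,\mathrm{sat}$ loses at most $\lambda$ in total. So $F$ can decrease only if some $|\xi_j|<\lambda$, which has probability at most $r\lambda$. The expected loss is at most $r\lambda^2=\Gamma$.
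3. If $g_0=-1$, replace every $g_v(\xi)$ by $-g_v(-\xi)$. This preserves $\mathbb EF$ and the identities $g_j=\operatorname{sign}\xi_j$.

Conditionally on all magnitudes $|\xi_j|$, we now have a strategy for the original game. Some triple therefore fails with probability at least $\kappa$. Hence $\mathrm{OPT}\le F_0+\lambda(1-\kappa/W)+\Gamma=F_0+\lambda-\Gamma$. ∎

#### A.2.3 From the payoff to a posterior

Given a payoff (6) and a sample size $n$, we build the following linear SCM.

| Node | Inputs | True weights | Noise scale |
|---|---|---|---|
| coin $j$ | none | none | $1$ |
| player $v$ | coins in $J_v$, action $a_v$ | $0$ | $1/n$ |
| pair $e$ | the two nodes in $L_e$ | as in $L_e$ | $1/n$ |
| modulus $e$ | pair $e$ | $0$ | $n$ |
| reward | all modulus nodes | $(\lambda_e)$ | $1/n$ |

This graph has depth 4, and we use it for Gaussian noise. For Rademacher noise we make two changes.

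- Each player receives its coins through its own balanced binary tree of *relays*, whose true weights are 0.
- The reward is computed by a balanced binary tree of *averaging* nodes with convex weights.

The new nodes have noise scale $1/n$. The resulting graph has $K=2$ and $N=O(\log m)$. Neither graph depends on $n$, and $Q(a)=0$ for every $a$.

Observational data reveal all weights accurately, with two exceptions. The actions have never been tried, so the players remain free to choose their outputs. The modulus nodes are too noisy to learn, so their bands remain close to $\pm\beta|z|$.

Let the rows of $\Xi\in\mathbb R^{n\times(m+1)}$ be the standardized noise vectors of $n$ observational samples. We require the operator-norm bound
$$\|\Xi^\top\Xi-nI\|\le m^2\sqrt n.\tag{7}$$
The left side vanishes if $\Xi$ consists of columns of a Hadamard matrix. For independent samples, $\mathbb E\|\Xi^\top\Xi-nI\|_F^2\le2(m+1)^2n$, so (7) holds with probability at least $1-8/m^2$.

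**Lemma 4.** *Assume (7), $1\le\beta\le3m^2$, and $n\ge Cm^{12}$ for a large absolute constant $C$. At the action with every $a_v=1/\beta$,*
$$U^{\rm rep}(a)=\frac\beta\Lambda\,\mathrm{OPT}+O(m^8/\sqrt n).$$
*At $a=0$, the same holds with $\mathbb EF(\xi,0)$ in place of $\mathrm{OPT}$.*

*Proof.* Here $\xi$ denotes the standardized noise vector of all nodes, including the coins.

***Step 1.*** *The posterior.* Fix a node $i$ with noise scale $\rho$ and parent weights $w$. Note that $\|w\|_2\le\|w\|_1\le1$. The action is zero throughout the data, so it adds $a_i^2$ to the variance and nothing to the mean.

In the true system the parents equal $A\xi$, for a matrix $A$ whose $i$th column is zero. On the parent coordinates,
$$V=I+\rho^{-2}A\Xi^\top\Xi A^\top,\qquad \hat w-w=V^{-1}\big(\rho^{-1}A(\Xi^\top\Xi-nI)e_i-w\big).\tag{8}$$
By (7), $\frac n2I\preceq\Xi^\top\Xi\preceq2nI$. Consequently, for every vector $v$,
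$$\|Av\|_{V^{-1}}\le\rho\sqrt{2/n}\,\|v\|,\qquad\text{and so}\qquad\|\hat w-w\|_V\le3m^2.$$

Call a node *quiet* if $\rho=1/n$. At any node, the noise term of one parent has coefficient zero in every other parent. Thus $AA^\top\succeq n^{-2}I$, and $V\succeq\frac n2I$ at quiet nodes. At a parent value $z=A\xi+u$, every point $\tilde f$ in the band of a quiet node therefore satisfies
$$|\tilde f-\langle w,z\rangle|\le\beta|a_i|+6m^2\sqrt{2/n}\,(\|\xi\|+\|u\|).\tag{9}$$
The last term also bounds $|\mu-\langle w,z\rangle|$, and the band contains $\mu\pm\beta|a_i|$.

At a modulus node, $\|A\|\le1$, $w=0$ and $\rho=n$. Then (8) gives $1\le V\le1+2/n$ and $|\hat w|\le m^2/\sqrt n$. The endpoints of its band are
$$\pm\beta|z|+O(m^2|z|/\sqrt n).\tag{10}$$

***Step 2.*** *Propagation.* Run any reparameterized model and the true model on the same noise. Put $u_i=\tilde X_i-X_i$ and $R=1+\|\xi\|$. We show in topological order that $|u_i|\le6\beta R$.

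Given this bound at earlier nodes, the last term of (9) is at most $\varepsilon R$, where $\varepsilon=C'm^5/\sqrt n$. The assumption on $n$ ensures $m\varepsilon\le1$. We then have the following bounds.

- Coins have $u_i=0$, and relays have $|u_i|\le\varepsilon R$.
- Players have $|u_v|\le\beta|a_v|+\varepsilon R$, with $\beta|a_v|\le1$.
- Pairs have $|u_i|\le3R$ and $|\tilde X_i|\le4R$.
- Modulus nodes have $|u_e|\le5\beta R$, by (10).
- Each averaging node, including the reward, takes a convex combination of deviations and adds at most $\varepsilon R$.

This closes the induction. It also shows that $\tilde Y-Y=\sum_e\lambda_eu_e+O(m\varepsilon R)$, where the sum runs over the modulus nodes.

Let $g_v$ be $u_v$ clipped to $[-\beta|a_v|,\beta|a_v|]$. Pair $e$ has value $L_e(\xi,g)+O(\varepsilon R)$. Since $\mathbb EY=0$, (10) gives
$$\mathbb E\tilde Y\le\frac\beta\Lambda\,\mathbb EF(\xi,g)+O(m^8/\sqrt n).\tag{11}$$
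Equality holds, up to the error term, when the modulus nodes use $\eta=1$.

***Step 3.*** *Strategies.* Each $g_v$ depends only on the coins in $J_v$ and on relay noise. Conditioning on the relay noise in (11) gives the required upper bound.

Conversely, a player who knows its coins can output $\mu+g_v(\xi_{J_v})$ for any admissible strategy $g$, and $|\mu|\le\varepsilon R$. In the Gaussian graph it sees these coins directly.

In the Rademacher graph, proceed up each relay tree. Inductively, the input $z$ of a relay takes finitely many values, all nonzero, so its band has positive length at each. Choose points $\tilde f(z)$ in these bands so that the numbers $\tilde f(z)\pm1/n$ are all distinct and nonzero. The value of the relay then determines its input. Each player can therefore recover its coins, which gives the lower bound. ∎

#### A.2.4 Completing the proof

**Hardness in (b) and (c).** Apply Lemma 4 to the payoff of Lemma 3. Take $\beta=1$ and Hadamard data, with $n$ a power of two. A polynomially large $n$ makes the error smaller than $\Gamma/(20\Lambda)$, which preserves the gap.

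By (8), $\hat w=(I-V^{-1})w$. Hence $\|\hat w\|\le1$ and $\|\hat w-w\|_V\le1$, so the instance is valid and calibrated.

In the Rademacher case we can also ensure $|\omega_i|\le1$ and $k_i\le1$ on the relevant domains, as Sussex et al. (2023) assume. Divide all data, actions and noise scales by one large polynomial. The weight posteriors are unchanged, and the acquisition values scale by the same factor.

**Two actions.** Add one parentless player, and let a new quiet reward node average it with the old reward. The deviation of this player ranges over $[-a',a']$, where $a'\in[0,1]$ is its action. The estimates of Lemma 4 still apply.

The first action sets $a'=0$ and all $a_v=1$. The second sets all $a_v=0$ and $a'=(r+\lambda-\Gamma/2)/\Lambda$. Up to the error term, their values are
$$\frac{\mathrm{OPT}}{2\Lambda}\qquad\text{and}\qquad\frac{F_0+\lambda-\Gamma/2}{2\Lambda}.$$
Selecting the larger decides whether $x\in\mathcal L$.

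**Membership in (b).** Give each node a table of values of $\eta_i$, indexed by the noise signs of its strict ancestors. Every $\eta$ induces such tables with the same expected reward.

Conversely, take any tables. Proceeding in topological order, we perturb them by arbitrarily small amounts so that $\tilde X_i$ determines the signs of node $i$ and all its ancestors. By induction, different rows of table $i$ give different inputs, so the table defines a function $\eta_i$. At most one of these inputs is zero, and $\sigma_i>0$ at the others. A generic perturbation within $[-1,1]$ therefore makes all the numbers $\tilde f_i\pm\rho_i$ distinct, as required.

The expected reward is $2^{\mathrm{poly}}$-Lipschitz in the tables, in the sup norm. So $U^{\rm rep}(a)$ equals the maximum over tables, and polynomially many bits per entry suffice. A nondeterministic machine guesses the tables and sums over the $2^{m+1}$ noise vectors.

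**Part (a).** For linear kernels, $\mathcal M_t$ is the product of the sets
$$\{\tilde w:\ \|\tilde w-\hat w\|_V\le\beta,\ \|\tilde w\|\le2\},$$
with the action coordinates included. Each set is convex and contains a ball of radius $2^{-\mathrm{poly}}$ around $\hat w$. The expected reward is computed by propagating means, and it is $2^{\mathrm{poly}}$-Lipschitz in the weights. Feasible rational weights of polynomial length are therefore certificates, so the problem is in NP.

For hardness, take an instance of not-all-equal 3-SAT. Apply the construction with no coins, $F=\mathrm{sat}$, $\beta=1$ and Hadamard data. An optimal $g$ is now a fixed sign vector.

Give player $v$ the action weight $g_v$. Give modulus $e$ the weight $\operatorname{sign}(L_e(g))V^{-1/2}$, and give all other nodes their posterior means. This model lies in $\mathcal M_t$ and attains (11) up to the error term. Since $U^{\rm ex}\le U^{\rm rep}$, we obtain
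$$U^{\rm ex}(a)=\Lambda^{-1}\max_g\mathrm{sat}(g)+O(m^8/\sqrt n).$$
For polynomially large $n$, this decides satisfiability. ∎

*Proof of Corollary 1.* On the hard instances of (b), Merlin sends the networks and Arthur estimates their value by sampling. The networks are $2^{\mathrm{poly}}$-Lipschitz, so polynomial precision suffices. Step 2 of Lemma 4 bounds $|\tilde Y|$ by a polynomial, so polynomially many samples suffice. No choice of networks exceeds $U^{\rm rep}(a)$, which gives soundness. Thus NEXP = MA, which is equivalent to NEXP ⊆ P/poly (Impagliazzo et al., 2002). ∎

### A.3 Proof of Theorem 2

Lemmas 5 and 6 bound the total optimism over any set of rounds, which proves (a). For the lower bounds, we apply the same lemmas to the rounds in which the optimal action is played. Its optimism turns out to be too small to compete with that of the other actions.

Constants $c,C$ may depend on the fixed parameters. Let $N_i$ be the length of the longest path from node $i$ to $Y$, or 0 if there is none.

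**Lemma 5.** *If the model is calibrated, then for all $t$ and $a$,*
$$0\le U_t^{\rm rep}(a)-Q(a)\le C\sum_i\beta_t^{N_i+1}\,\mathbb E_a\sigma_{i,t-1}(S_i).$$
*The expectation is over a fresh draw from the true SCM. The same holds for $U_t^{\rm ex}$, with $\beta_t$ in place of $\beta_t^{N_i+1}$.*

*Proof.* The true model is feasible in both suprema, which gives the lower bounds. Couple a candidate model and the true model through the noise, and put $u_i=\tilde X_i-X_i$. Comparing $\tilde f_i$ with $f_i$ at the simulated input, (G1) gives
$$|u_i|\le2\beta_t\sigma_{i,t-1}(S_i)+L(B+2\beta_t)\sum_{j\in\mathrm{pa}(i)}|u_j|.$$
This is the recursion of Sussex et al. (2023).

If $\tilde f\in\mathcal M_t$, then $\tilde f_i$ is itself $LB$-Lipschitz. Comparing the two mechanisms at the true input then gives the same recursion with coefficient $LB$. Unrolling along the paths to $Y$ proves both claims. ∎

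**Lemma 6.** *Let $G$ be a set of rounds whose membership is decided before each round's noise is drawn. Suppose that $S_i\in\mathcal S$ in these rounds. With probability $1-\delta'$, for all $T$,*
$$\sum_{t\in G,\,t\le T}\mathbb E_{a_t}\sigma_{i,t-1}(S_i)\le C\sqrt{T\big(\gamma_T(\mathcal S)+\log(2T/\delta')\big)}.$$

*Proof.* Data from other rounds only reduce the variance. So (G2) and Cauchy–Schwarz bound the sum of the realized standard deviations. Each lies in $[0,1]$. Azuma's inequality and a union bound over $T$ pass to their conditional expectations. ∎

Below we use these events and (G3) a bounded number of times, with total failure probability $\delta$. We also assume calibration.

***Step 1.*** *Upper bounds.* For either rule, the regret in round $t$ is at most $U_t(a_t)-Q(a_t)+1/t$. True inputs lie in a fixed bounded set of dimension at most $D$. Lemmas 5 and 6 with (G2), together with $R_T\le2BT$, prove (a).

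***Step 2.*** *The chain.* We may assume that $Nb<1/2$. Otherwise, replace $N$ by the largest integer with this property, which is at least 1. It satisfies $(N+1)b\ge1/2>\theta$, so $\alpha$ remains 1.

Take the chain $X_0\to\dots\to X_N=Y$ with noises uniform on $\{\pm1\}$. Only the root has an action, and $\mathcal A=\{0\}\cup[1,2]^D$. Fix smooth, compactly supported functions $f_0$ and $h$ with
$$f_0(0)=4,\quad f_0=0\text{ on }[1,2]^D,\qquad h=0\text{ on }[-2,2],\quad h=4\text{ on }[3,5].$$
Set $f_i=h$ for $0<i<N$, and $f_N=\Delta h/4$ with $\Delta\in(0,1]$. All norms are at most $B$ if $B$ is large.

Under $a=0$, the nodes before $Y$ lie in $\{3,5\}$ and $Q(0)=\Delta$. Under any other action they lie in $\{\pm1\}$ and $Q(a)=0$.

***Step 3.*** *Some bad action has a large acquisition value.* Divide $[1,2]^D$ into $J^D$ equal cubes, with $J=\lceil t^{1/(2\nu+D)}\rceil$. The interior of some cube contains at most $t/J^D$ past actions. Apply (4) to a bump supported there. At the center $a$ of that cube,
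$$\sigma_{0,t-1}(a)\ge c\,(J^{2\nu}+tJ^{-D})^{-1/2}\ge c\,t^{-\theta}.\tag{12}$$

For $i\ge1$, all past inputs lie in $\{-1,1,3,5\}$. Let $\psi$ be smooth, equal to 1 on $[-1,1]$, and supported in $(-2,2)$. For $x=\pm1$, the function $z\mapsto(z-x)\psi(z-x)$ vanishes at all past inputs. So, however many samples have been collected, (4) gives
$$\sigma_{i,t-1}(z)\ge c\,|z-x|\qquad\text{whenever }|z-x|\le1.\tag{13}$$

Take $t$ large enough that $c\beta_t\ge1$, and put $d_i=\min\{1,(c\beta_t)^{i+1}t^{-\theta}\}$. We claim that, at the action in (12), $\eta$ can be chosen so that $|\tilde X_i-\omega_i|=d_i$ for every $i<N$.

Proceed by induction on $i$. At each simulated input the true mechanism is 0, so by calibration the band contains 0. By (12) or (13), the band has length at least $2d_i$. It therefore contains $d_i$ or $-d_i$, and we choose that point. This proves the claim.

At the reward node, (G3) gives $|f_N-\mu_{N,t-1}|\le C\sqrt{\log t}\,\sigma_{N,t-1}$. For large $t$, the top of its band is thus at least $f_N+\beta_t\sigma_{N,t-1}/2$. Taking $\eta_N=1$ and using (13), we get
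$$\sup_aU_t^{\rm rep}(a)\ge\tfrac c2\,\beta_td_{N-1}=t^{\zeta+o(1)},\qquad\zeta=\min\{b,\ (N+1)b-\theta\}.\tag{14}$$
This lower bound is deterministic and does not depend on $\Delta$. Let $\ell_T=T^{\zeta+o(1)}$ be its minimum over $T/2<t\le T$.

***Step 4.*** *The optimal action is rarely played.* Set $\Delta=\min\{1,\ell_T/3\}$ and $G=\{t:a_t=0\}$. In the rounds of $G$, every node has finitely many possible inputs. Lemmas 5 and 6 give
$$\sum_{t\in G,\,t\le T}\big(U_t^{\rm rep}(0)-\Delta\big)\le T^{(N+1)b+1/2+o(1)},\tag{15}$$
and all summands are nonnegative.

For $t\in G\cap(T/2,T]$, the action 0 was selected, so $U_t^{\rm rep}(0)\ge\ell_T-2/T$. Since $\zeta>-1/2$, each such summand is at least $\ell_T/3$ for large $T$. Therefore
$$|G\cap(T/2,T]|\le T^{(N+1)b+1/2-\zeta+o(1)}=T^{1/2+\max\{Nb,\,\theta\}+o(1)}=o(T).$$
It follows that $R_T\ge\Delta T/3=T^{\alpha-o(1)}$, which proves (b).

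If $(N+1)b>\theta$, then $\zeta>0$ and $\Delta=1$ for all large $T$. One chain then serves all horizons, and the events above hold for all of them simultaneously. Summing over dyadic intervals gives $|G\cap[1,T]|=o(T)$. Hence $R_T/T\to1$, which proves (c).

***Step 5.*** *Uniform noise.* Use the same mechanisms with $N=1$, $\Delta=1$ and noise uniform on $[-1,1]$. Here $\theta=5/18$ and $b=4/18$. As before, $Q(0)=1$ and $Q(a)=0$ otherwise.

The inputs of the reward node lie in $\mathcal S=[-1,1]\cup[3,5]$, and $\gamma_t(\mathcal S)\le t^{1/6+o(1)}$. Since $b>1/12$, (G3) again puts the top of its band at least $\beta_t\sigma_{1,t-1}/2$ above $f_1$.

By (12), at some bad action the root can be shifted by $u$ or $-u$, where $u=c\beta_tt^{-\theta}=t^{-1/18+o(1)}$. The simulated state stays in $[-2,2]$, where $f_1=0$. With probability $u/4$, it is at distance at least $u/2$ from $\mathcal S$. At such a point, a bump of radius $u/2$ in (4) gives $\sigma_{1,t-1}\ge cu^\nu$. Thus
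$$\sup_aU_t^{\rm rep}(a)\ge c\,\beta_tu^{\nu+1}=t^{1/36+o(1)}\to\infty.$$

By Lemmas 5 and 6, the sum in (15) is now at most
$$T^{2b+1/2+o(1)}+T^{b+7/12+o(1)}=T^{17/18+o(1)}.$$
Every sufficiently late summand exceeds 1, so $|G\cap[1,T]|=o(T)$. This proves (d). ∎
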